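\documentclass[10pt,technote,final,twoside,letterpaper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\1}{{\mathbbm{1}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\fset}[1]{{\mathcal{#1}}}

\begin{document}

\title{A Short Proof of the Coding Theorem and Strong Converse
for Memoryless Classical--Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short, self--contained proof of Winter's theorem: for a
  memoryless classical--quantum channel with finite input alphabet and
  output dimension $d<\infty$, the logarithm of the largest size of a code
  of length $n$ and maximum error $\lambda\in(0,1)$ differs from $n$ times
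  the capacity by at most $K\sqrt n$. The constant is explicit and depends
  only on $\lambda$ and $d$. Besides the inequalities of Chebyshev and
  Jensen, the proof uses two facts of linear algebra: subadditivity of
  dimension for the coding theorem, and the pinching inequality with two
  blocks for the converse. It needs no types, no gentle measurement lemma,
  no square root measurement and no expurgation.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The capacity of a memoryless classical--quantum channel was found by
Holevo~\cite{holevo98} and by Schumacher and Westmoreland~\cite{sw}.
Its strong converse is due to Winter~\cite{winter} and to Ogawa and
Nagaoka~\cite{on99}. Winter's version bounds the optimal code size from both
sides, at every block length and uniformly in the channel. He derives it from
a quantum method of types and the gentle measurement lemma. Our purpose is to
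prove the same theorem without either tool. Section~\ref{sec:spectral}
contains the probability theory we need, which is Chebyshev's inequality and
a moment bound. Section~\ref{sec:projectors} contains the only two steps in
which noncommutativity matters. The code construction and the strong converse
follow in section~\ref{sec:bounds}, and the Holevo bound in
section~\ref{sec:holevo}.

Other short proofs of each half are known. Random codes can be analysed with
the operator inequality of Hayashi and Nagaoka~\cite{hn}, with Sen's
noncommutative union bound~\cite{sen}, or, most briefly, by Cheng's
argument~\cite{cheng}, which rests on a trace inequality for the square root
measurement. To reach Winter's lower bound along these routes one proves the
inequality in question, estimates the errors of a suitable test, and
expurgates the code. Ogawa and Nagaoka~\cite{on02} instead combine hypothesis
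testing with Winter's packing procedure. The strong converse can be obtained
from R\'enyi divergences (see~\cite{chenggao} for a short treatment), from
reverse hypercontractivity~\cite{bdr}, or from a blowing--up lemma
(see~\cite{bt}). None of these results is used below.

We do build on earlier ideas. The greedy construction is
Feinstein's~\cite{feinstein}. Our decoder is the projective one
of~\cite[Remark~11]{winter}, where its error is controlled by gentle
measurement. The closest later work is that of Farkas~\cite{farkas}. He
compresses the typical subspaces of a random code by a further typical
projector, orthogonalizes them, and counts dimensions, obtaining the capacity
for average error. Orthogonalization is also familiar in hypothesis
testing~\cite{ns,li}. Our observation is that the uncompressed decoder
satisfies the trivial operator inequality $D\geq\Pi-B$ of
Lemma~\ref{lemma:join}, and that this is all Feinstein's argument requires.

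In the converse we compare each codeword with a fixed output state, as
in~\cite{hn}. The comparison follows the elementary proof of Stein's lemma by
Bjelakovi\'c and Siegmund-Schultze~\cite{bs}, with their overlap lemma replaced
by the simplest case of Hayashi's pinching inequality~\cite{hayashi}.
The use of thresholds depending on the codeword, followed by Jensen's
inequality, goes back to Augustin~\cite{augustin};
see~\cite[Theorem~1]{pv}. For the fixed state we take the one determined by
the letter frequencies of the whole codebook. This gives a uniform constant
without type counting, and without any optimality condition or additivity
theorem for the capacity.

\section{Prerequisites and notation}
\label{sec:notation}
All Hilbert spaces have finite dimension, and projectors are orthogonal.
We take $\log$ and $\exp$ to base $e$. The expressions
$\tr(\rho\log\sigma)$ and $\tr(\rho\log^2\sigma)$ occur only when
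$\supp\rho\subset\supp\sigma$, and the logarithm is then taken on
$\supp\sigma$.

For an operator $S\geq0$ we write $\{S\geq\beta\}$ for the spectral projector
belonging to the eigenvalues $\geq\beta$, and similarly for strict
inequalities. Comparing eigenvalues shows that, for $\beta>0$,
\begin{equation}
  \label{eq:markov}
  \{S\geq\beta\}\leq S/\beta .
\end{equation}
In the same way a state $\rho$ satisfies
$\rho\leq\alpha\1+\rho\{\rho>\alpha\}$ for $\alpha>0$. Hence, whenever
$0\leq B\leq\1$,
\begin{equation}
  \label{eq:shadow}
  \tr(\rho B)\leq\alpha\tr B+\tr(\rho\{\rho>\alpha\}).
\end{equation}

\section{Channels and codes}
\label{sec:channels}
Our definitions agree with those of~\cite{winter}. A \emph{channel} $W$
assigns to each letter $x$ of a finite alphabet $\fset{X}$ a state $W_x$ on a
space $\fset{H}$ of dimension $d$. It is used without memory: the word
$x^n=x_1\ldots x_n$ produces $W_{x^n}=W_{x_1}\otimes\cdots\otimes W_{x_n}$.
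With $H(\rho)=-\tr(\rho\log\rho)$, and $P$ a probability distribution on
$\fset{X}$, put
\begin{gather*}
  PW=\sum_xP(x)W_x,\qquad H(W|P)=\sum_xP(x)H(W_x),\\
  I(P;W)=H(PW)-H(W|P),
\end{gather*}
and $C(W)=\max_PI(P;W)$.

An \emph{$(n,\lambda)$--code} consists of a finite set $\fset{M}$ of messages,
a map $f:\fset{M}\to\fset{X}^n$, and operators $D_m\geq0$ on
$\fset{H}^{\otimes n}$ such that $\sum_mD_m\leq\1$ and
\[
  \tr(W_{f(m)}D_m)\geq1-\lambda\quad\text{for all }m\in\fset{M}.
\]
The remaining outcome $\1-\sum_mD_m$ counts as an error. Let $N(n,\lambda)$
be the largest possible $|\fset{M}|$. We shall prove

\medskip
\begin{theorem}
  \label{thm:main}
  For every channel $W$ as above, every $\lambda\in(0,1)$ and every $n\geq1$,
  \[
    \left|\log N(n,\lambda)-nC(W)\right|
      \leq\frac{8\log(ed)}{\sqrt{\min\{\lambda,1-\lambda\}}}\,\sqrt n .
  \]
\end{theorem}
\begin{IEEEproof}
  Let $\mu=\min\{\lambda,1-\lambda\}$. Use Theorem~\ref{thm:direct} with
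  $\fset{A}=\fset{X}^n$, $\tau=1$ and an optimal $P$ for the lower bound on
  $N(n,\lambda)$, and Theorem~\ref{thm:converse} for the upper bound. The left
  side is then at most $\log(ed)\sqrt{32n/\mu}+\log(4/\mu)$. Finally
  $\log(4/\mu)\leq\sqrt{4/\mu}$ and $\sqrt{32}+2<8$.
\end{IEEEproof}

\medskip
Both sides scale alike when the base of the logarithm is changed. So this is
\cite[Theorem~1]{winter}, with a constant that is explicit and does not
involve $|\fset{X}|$. From now on we abbreviate $\ell=\log(ed)$.

\section{Spectral projectors and tails}
\label{sec:spectral}
Both estimates in this section are standard. The first is the source of
uniformity in $W$.

\medskip
\begin{lemma}[Second moment]
  \label{lemma:moment}
  Every state $\rho$ on $\fset{H}$ satisfies $\tr(\rho\log^2\rho)\leq\ell^2$.
\end{lemma}
\begin{IEEEproof}
  The function $\log^2y$ is increasing for $y\geq1$ and concave for
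  $y\geq e$. If $p_1,\ldots,p_k$ are the nonzero eigenvalues of $\rho$,
  Jensen's inequality gives
  \[
    \sum_jp_j\log^2\frac1{p_j}\leq\sum_jp_j\log^2\frac e{p_j}\leq\log^2(ek),
  \]
  and $k\leq d$.
\end{IEEEproof}

\medskip
The second is a quantitative form of~\cite[Lemma~4]{bs}.

\medskip
\begin{lemma}[Tails]
  \label{lemma:tails}
  Let $\rho=\rho_1\otimes\cdots\otimes\rho_n$ be a product of states and
  $S=\sigma_1\otimes\cdots\otimes\sigma_n$ a product of positive operators
  with $\supp\rho_i\subset\supp\sigma_i$. Put
  \[
    g=-\sum_i\tr(\rho_i\log\sigma_i),\qquad
    v=\sum_i\tr(\rho_i\log^2\sigma_i).
  \]
  Then for $t>0$
  \[
    \tr\big(\rho\{S<e^{-g-t}\}\big)+\tr\big(\rho\{S>e^{-g+t}\}\big)\leq v/t^2 .
  \]
\end{lemma}
\begin{IEEEproof}
  Measure $\rho_i$ in an eigenbasis of $\sigma_i$, and call the observed
  eigenvalue $s_i$. The $s_i$ are independent and almost surely positive, so
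  $Z=-\sum_i\log s_i$ has mean $g$ and variance at most $v$. The left side
  equals $\Pr\{|Z-g|>t\}$, and Chebyshev's inequality applies.
\end{IEEEproof}

\section{On noncommuting projectors}
\label{sec:projectors}
To construct a code we must fit a new decoding operator beside those already
chosen.

\medskip
\begin{lemma}[Join]
  \label{lemma:join}
  For any projectors $B$ and $\Pi$ there is a projector $D$ with
  \[
    DB=0,\qquad\tr D\leq\tr\Pi,\qquad D\geq\Pi-B .
  \]
\end{lemma}
\begin{IEEEproof}
  Let $J$ project onto $\im B+\im\Pi$, and take $D=J-B$. The three claims
  follow from $J\geq B$, $\tr J\leq\tr B+\tr\Pi$, and $J\geq\Pi$, respectively.
\end{IEEEproof}

\medskip
For the converse we must compare the probabilities of one outcome in two
states.

\medskip
\begin{lemma}[Comparison]
  \label{lemma:compare}
  For states $\rho,S$, an operator $0\leq D\leq\1$, and $\alpha,\beta>0$,
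  \[
    \tfrac12\tr(\rho D)\leq\frac\alpha\beta\tr(SD)
       +\tr(\rho\{\rho>\alpha\})+\tr(\rho\{S<\beta\}).
  \]
\end{lemma}
\begin{IEEEproof}
  Let $\Pi=\{S\geq\beta\}$, $\Pi'=\1-\Pi$ and $U=\Pi-\Pi'$. Since $UDU\geq0$,
  \[
    \tfrac12D\leq\tfrac12(D+UDU)=\Pi D\Pi+\Pi'D\Pi'\leq\Pi D\Pi+\Pi'.
  \]
  Take the expectation in $\rho$ and apply (\ref{eq:shadow}) to $B=\Pi D\Pi$.
  By (\ref{eq:markov}) we have $\tr B=\tr(\Pi D)\leq\tr(SD)/\beta$.
\end{IEEEproof}

\section{Code bounds}
\label{sec:bounds}
We begin with the lower bound. As in~\cite{winter}, the codewords may be
required to lie in a prescribed set.

\medskip
\begin{theorem}[Code construction]
  \label{thm:direct}
  Let $\lambda\in(0,1)$, let $P$ be a distribution on $\fset{X}$, and let
  $\fset{A}\subset\fset{X}^n$ satisfy $P^{\otimes n}(\fset{A})\geq\tau>0$.
  There is an $(n,\lambda)$--code with codewords in $\fset{A}$, whose
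  decoding operators are mutually orthogonal projectors, such that
  \[
    \log|\fset{M}|\geq nI(P;W)-\ell\sqrt{\frac{12n}{\lambda\tau}}
                              -\log\frac3{\lambda\tau}.
  \]
\end{theorem}
\begin{IEEEproof}
  Put $t=\ell\sqrt{3n/(\lambda\tau)}$, $r=\exp(nH(W|P)+t)$, and
  $\Pi_{x^n}=\{W_{x^n}\geq1/r\}$. By (\ref{eq:markov}), $\tr\Pi_{x^n}\leq r$
  for every word $x^n$.

  Begin with no codewords, and let $B$ always denote the sum of the decoding
  projectors chosen so far. As long as some $x^n\in\fset{A}$ satisfies
  \begin{equation}
    \label{eq:rule}
    \tr\big(W_{x^n}(\1-\Pi_{x^n})\big)+\tr(W_{x^n}B)\leq\lambda,
  \end{equation}
  add it to the code, with the projector $D$ that Lemma~\ref{lemma:join}
  provides for $B$ and $\Pi_{x^n}$. Its error probability is at most
  $\lambda$, because $D\geq\Pi_{x^n}-B$. In particular $D\neq0$, so the
  process stops. At that point $\tr B\leq|\fset{M}|r$, and (\ref{eq:rule})
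  fails on all of $\fset{A}$. The left side of (\ref{eq:rule}) is never
  negative, so its average $\E$ over $x^n\sim P^{\otimes n}$ satisfies
  \begin{equation}
    \label{eq:stuck}
    \lambda\tau\leq\E\tr\big(W_{x^n}(\1-\Pi_{x^n})\big)
                   +\tr\big((PW)^{\otimes n}B\big).
  \end{equation}

  For the first term apply Lemma~\ref{lemma:tails} to the block diagonal
  operators $\rho_i=\bigoplus_xP(x)W_x$ and $\sigma_i=\bigoplus_xW_x$. Here
  $g=nH(W|P)$, and $v\leq n\ell^2$ by Lemma~\ref{lemma:moment}. The term
  equals $\tr(\rho\{S<e^{-g-t}\})$, so it is at most
  $n\ell^2/t^2=\lambda\tau/3$.

  For the second term use (\ref{eq:shadow}) with $\alpha=\exp(-nH(PW)+t)$,
  and Lemmas~\ref{lemma:moment} and~\ref{lemma:tails} with
  $\rho_i=\sigma_i=PW$. The term is at most $\alpha|\fset{M}|r+\lambda\tau/3$.
  Thus (\ref{eq:stuck}) gives
  \[
    \lambda\tau/3\leq\alpha r|\fset{M}|=|\fset{M}|\exp(-nI(P;W)+2t),
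  \]
  which is the assertion.
\end{IEEEproof}

\medskip
\begin{remark}
  The final $B$ projects onto the span of the subspaces $\im\Pi_{f(m)}$. Such
  a projector obeys no union bound: two nearly equal lines already span a
  plane. This does no harm, because in estimating $\tr((PW)^{\otimes n}B)$ we
  use only the rank of $B$. Note also that no word is chosen twice, since
  $B\geq\Pi_{x^n}$ makes the left side of (\ref{eq:rule}) at least $1$.
\end{remark}

\medskip
\begin{theorem}[Strong converse]
  \label{thm:converse}
  Let $\lambda\in(0,1)$. Given a nonempty $(n,\lambda)$--code, let $P(x)$ be
  the fraction of pairs $(m,i)$ for which the $i$th letter of $f(m)$ is $x$.
  Then
  \[
    \log|\fset{M}|\leq nI(P;W)+\ell\sqrt{\frac{32n}{1-\lambda}}
                              +\log\frac4{1-\lambda}.
  \]
\end{theorem}
\begin{IEEEproof}
  Let $\sigma=PW$. Every letter $x$ occurring in the code has $P(x)>0$, hence
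  $\supp W_x\subset\supp\sigma$. For $f(m)=x_1\ldots x_n$ we may therefore put
  \begin{gather*}
    h_m=\sum_iH(W_{x_i}),\qquad g_m=-\sum_i\tr(W_{x_i}\log\sigma),\\
    v_m=n\ell^2+\sum_i\tr(W_{x_i}\log^2\sigma).
  \end{gather*}
  Now let $\E$ denote the uniform average over $m\in\fset{M}$. By the
  definition of $P$ we have $\E\sum_iW_{x_i}=n\sigma$ and $\E h_m=nH(W|P)$.
  With Lemma~\ref{lemma:moment} it follows that
  \begin{equation}
    \label{eq:averages}
    \E(g_m-h_m)=nI(P;W),\qquad\E v_m\leq2n\ell^2 .
  \end{equation}

  Set $t_m=2\sqrt{v_m/(1-\lambda)}$, and apply Lemma~\ref{lemma:compare} to
  $\rho=W_{f(m)}$, $S=\sigma^{\otimes n}$ and $D=D_m$, with
  \[
    \alpha=\exp(-h_m+t_m),\qquad\beta=\exp(-g_m-t_m).
  \]
  We bound the two tail terms by Lemma~\ref{lemma:tails}. With
  $\sigma_i=W_{x_i}$, and Lemma~\ref{lemma:moment}, the first is at most
  $n\ell^2/t_m^2$. With $\sigma_i=\sigma$, the second is at most
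  $(v_m-n\ell^2)/t_m^2$. Together they are at most $(1-\lambda)/4$, whereas
  $\frac12\tr(\rho D_m)\geq(1-\lambda)/2$. Hence
  \[
    \tr(\sigma^{\otimes n}D_m)\geq\frac{1-\lambda}4\exp(h_m-g_m-2t_m).
  \]
  Average over $m$. From $\sum_mD_m\leq\1$, the convexity of $\exp$, and
  (\ref{eq:averages}) we get
  \[
    \frac1{|\fset{M}|}\geq\frac{1-\lambda}4\exp\big(-nI(P;W)-2\,\E t_m\big).
  \]
  It remains to note that $(\E t_m)^2\leq\E t_m^2\leq8n\ell^2/(1-\lambda)$,
  again by (\ref{eq:averages}).
\end{IEEEproof}

\medskip
This completes the proof of Theorem~\ref{thm:main}.

\section{Holevo bound}
\label{sec:holevo}
Winter deduces Holevo's information bound~\cite{holevo73} from his two code
bounds. His deduction carries over, and no longer needs the passage to a
subcode of constant composition. Let $(E_y)$ be a measurement on $\fset{H}$
with finitely many outcomes, and let
$V_x=\sum_y\tr(W_xE_y)|y\rangle\langle y|$ be the resulting classical channel.
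The claim is that $I(P;V)\leq I(P;W)$ for every $P$.

\medskip
\begin{IEEEproof}
  Let $\fset{A}$ consist of the words of length $n$ in which each letter $x$
  has relative frequency within $\sqrt{2/n}$ of $P(x)$. By Chebyshev's
  inequality its complement has probability at most $\sum_xP(x)/2=1/2$. Take
  the code for $V$ given by Theorem~\ref{thm:direct} with
  $\lambda=\tau=1/2$. With the decoding operators
  \[
    \sum_{y^n}\langle y^n|D_m|y^n\rangle\,E_{y_1}\otimes\cdots\otimes E_{y_n}
  \]
  it becomes a code for $W$ with the same error probabilities. If $P_n$ is its
  letter distribution, Theorem~\ref{thm:converse} yields
  \[
    nI(P;V)\leq nI(P_n;W)+O(\sqrt n).
  \]
  Now divide by $n$, and use $P_n\to P$ and the continuity of $I(\cdot\,;W)$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
Winter's theorem follows from the classical arguments of Feinstein and
Augustin, once each is supplied with a single operator inequality. These are
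$D\geq\Pi-B$ for the coding theorem and $D\leq2\Pi D\Pi+2(\1-\Pi)$ for the
converse.

Theorem~\ref{thm:main} remains true for an arbitrary input set $\fset{X}$,
with $d$ still finite, if $C(W)$ is read as the supremum of $I(P;W)$ over
finitely supported $P$. Indeed, each such $P$ and each code involves only
finitely many letters, and our constants do not depend on their number. This
gives the capacity formula for product state inputs
in~\cite[Theorem~14]{winter}. A converse whose $\sqrt n$ term is independent of
the alphabet was obtained earlier, by other means, in~\cite{bdr}.

We have not tried to optimize the constant. For the exact second order
asymptotics of a fixed channel see~\cite{tt}, and for sharper bounds on a
single use of the channel see~\cite{cheng}.

\end{document}
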